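# Optimal Exponential Rates for Adaptive Simulation with a Perfect Control Variate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the vector to be estimated by a simulation is also the parameter value at which a family of control variates becomes perfect. Under a variance condition with constant $\sigma^2$, Henderson and Simon proved exponential convergence of batch averaging in every norm, and of exponential smoothing in the Euclidean norm. Under the same condition, we prove matching worst-case lower bounds for all adaptive schemes that evaluate one parameter value per replication. In the Euclidean norm, smoothing is exactly minimax. In the supremum norm, the minimax mean squared error after $n$ replications tends, as the dimension grows, to exactly the bound for optimally scheduled batch averaging. The ratio of the two exponents tends to $e$ as $\sigma\to\infty$. In high enough finite dimension, and up to an arbitrarily small loss, the same exponents limit the almost-sure rate on a fixed model. Both can be attained almost surely without knowing $\sigma$. For control variates that are affine in the parameter, smoothing attains the Euclidean exponent in every norm on $\mathbb R^d$.

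**Keywords:** Adaptive Monte Carlo, control variates, exponential convergence, minimax lower bounds, supremum norm.

## 1 Introduction

A simulation can converge exponentially fast if each improvement in the estimate reduces the variance of later replications. This idea goes back to Halton [4]. It has been developed for importance sampling [9] and for control variates [3, 6], where approximating martingales [5] supply many examples. Adaptive tuning when no perfect control variate is available is studied in [8]. These works analyze particular algorithms. We ask how large the exponent can be for any algorithm.

We use the setting of Henderson and Simon [6, Section 4]. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a constant $\sigma>0$.

**Definition 1** *A model consists of a vector $\mu\in\mathbb R^d$ and a jointly measurable random function $\hat X:\mathbb R^d\to\mathbb R^d$ with $E\hat X(u)=\mu$ for all $u$. It belongs to the class $\mathcal C(\sigma)$ if $\|\mu\|\le1$ and independent copies $\hat X_i$ satisfy*
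$$E\Big\|\frac1k\sum_{i=1}^k\hat X_i(u)-\mu\Big\|^2\le\frac{\sigma^2}{k}\|u-\mu\|^2\qquad\text{for all }u\in\mathbb R^d,\ k\ge1.\tag{1}$$

Inequality (1) is condition (3) of [6]. With $X=\hat X(0)$ and $Y(u)=\hat X(u)-\hat X(0)$, it makes $Y(\mu)$ a perfect control variate for $X$. The bound on $\|\mu\|$ normalizes the error of the initial guess $0$.

**Definition 2** *A scheme chooses queries $u_0,u_1,\dots$, and on call $t$ receives the reply $\hat X_t(u_{t-1})$ from a fresh copy of $\hat X$. The query $u_t$ and the estimate $\hat\mu_t$ are arbitrary measurable functions of the first $t$ replies and of an independent random element $R$.*

Two schemes are analyzed in [6, Theorems 2 and 3]. *Batch averaging* replaces the current estimate $y$ by the mean of $m$ replies at $y$. By (1), this multiplies the mean squared error by at most $\sigma^2/m$. With $n$ calls and the best batch sizes it therefore guarantees the factor
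$$V_n=\min\Big\{\prod_{i=1}^r\frac{\sigma^2}{m_i}\ :\ r\ge0,\ m_i\in\{1,2,\dots\},\ m_1+\dots+m_r\le n\Big\},$$
where the empty product is $1$. *Smoothing* replaces $y$ by $wy+(1-w)\hat X(y)$, where
$$w=\frac{\sigma^2}{1+\sigma^2}.$$
In the Euclidean norm, each smoothing step multiplies the mean squared error by at most $w^2+(1-w)^2\sigma^2=w$.

The corresponding exponents are
$$\gamma_\infty(\sigma)=\max_{m\in\{1,2,\dots\}}\frac1m\ln\frac m{\sigma^2},\qquad\gamma_2(\sigma)=\ln\Big(1+\frac1{\sigma^2}\Big).$$
The maximum is attained at an integer $m^*$ obtained by rounding $e\sigma^2$ up or down. Comparing each factor $\sigma^2/m$ with $e^{-\gamma_\infty m}$, and using $\lfloor n/m^*\rfloor$ batches of size $m^*$, gives
$$e^{-\gamma_\infty n}\le V_n\le(e+\sigma^{-2})\,e^{-\gamma_\infty n}.\tag{2}$$
Both exponents are continuous, strictly decreasing bijections of $(0,\infty)$, and $\gamma_\infty\le1/(e\sigma^2)$. As $\sigma\to\infty$ we have $\gamma_\infty\sim1/(e\sigma^2)$ and $\gamma_2\sim1/\sigma^2$.

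The batch size $e\sigma^2$ appears in [6] as a heuristic for tuning one estimator. That estimator looks wasteful, since it discards earlier batches and does not adapt within a batch. Our main result is that in the supremum norm, in high dimension, none of this apparent waste can be recovered: the minimax error tends to $V_n$ itself. In the Euclidean norm the minimax error is exactly $w^n$. Every other norm lies between these two.

Oracle lower bounds in non-Euclidean norms go back to Nemirovsky and Yudin [12]. The closest work we know concerns stochastic fixed-point problems. Bravo and Contreras [2] prove a lower bound for methods whose iterates stay in the span of earlier replies, and Mou et al. [11] study instance-optimal procedures in Banach spaces. More recent complexity bounds appear in [10, 15]. These results concern polynomial rates, with noise that need not vanish at the solution. We know of no earlier determination of the optimal exponent under (1).

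Our proofs borrow two devices. Hiding successive coordinates behind unbiased random masks comes from the probabilistic zero-chains of Arjevani et al. [1], also used in [2]. Randomized truncation of a series comes from unbiased simulation, as in Rhee and Glynn [13]. The new ingredient is a mask indexed by the possible histories of the random numbers, which loses no constant factor against (1).

Section 2 presents this construction. Section 3 deduces the minimax errors and treats affine control variates. Section 4 gives almost-sure lower bounds for models that do not depend on the runlength. Section 5 attains these rates without knowledge of $\sigma$, which addresses the question of user intervention raised at the end of [6, Section 4]. Section 6 concludes.

We write $|\cdot|$ for Euclidean length and $\|\cdot\|_\infty$ for the supremum norm.

## 2 An Example

In this section the norm is $\|\cdot\|_\infty$. We set aside a few coordinates for every possible history of the random numbers, and arrange that those coordinates stay hidden if that history occurs. The supremum norm charges fully for them, however few they are.

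Fix $n\ge1$ and $\epsilon\in(0,1)$, and put
$$K=\lceil n^2/\epsilon\rceil,\qquad M=\lceil\log_2(2(n+1)/\epsilon)\rceil,\qquad d_0(n,\epsilon)=M(n+1)(2K)^n.$$
Let $v_t=\sqrt{V_t}$, so that $1=v_0\ge v_1\ge\cdots$. Appending one batch to a schedule shows that
$$v_t\sqrt{t-j}\le\sigma v_j,\qquad0\le j<t.\tag{3}$$

Let $\mathcal A$ be the set of the $2K$ signed unit coordinate vectors in $\mathbb R^K$. A *word* of length $t$ is a sequence $a=(a_1,\dots,a_t)$ of mutually orthogonal elements of $\mathcal A$. The empty word has length $0$. We index coordinates by pairs $(a,c)$, where $a$ is a word of length at most $n$ and $1\le c\le M$. *Layer* $t$ consists of the coordinates whose word has length $t$. There is room for all layers when $d\ge d_0(n,\epsilon)$. In any remaining coordinates we set both $\mu$ and $\hat X$ to $0$.

Given signs $\theta(a,c)\in\{-1,1\}$, define
$$\mu(a,c)=v_t\,\theta(a,c)\qquad\text{in layer }t.$$
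Say that $u$ *resolves* layer $t$ if $|u(i)-\mu(i)|<v_t$ for every coordinate $i$ of that layer. This requires $u$ to have the correct sign throughout the layer. Let $J(u)$ be the first layer that $u$ does not resolve, with $J(u)=n$ if it resolves them all.

Let the *seed* $\zeta$ be uniform on $\mathcal A$. For $(a,c)$ in layer $t$, define
$$\hat X(u)(a,c)=\mu(a,c)\big(1-\langle\zeta,\ a_{j+1}+\dots+a_t\rangle\big),\qquad j=J(u),\tag{4}$$
where the sum is $0$ if $t\le j$.

The eventual target in [6] is a scalar $f(\mu)$ with $f$ Lipschitz. To cover this case too, let
$$f(u)=\min_i|u(i)|\cdot\prod_i\operatorname{sign}u(i),$$
with $i$ ranging over layer $n$. If $f(u)$ and $f(u')$ have opposite signs, then so do $u(i)$ and $u'(i)$ for some $i$, and $|f(u)-f(u')|\le|u(i)-u'(i)|$. Otherwise $|f(u)-f(u')|$ is the distance between the two minima. Hence $f$ has Lipschitz constant $1$.

**Proposition 1** *Let $d\ge d_0(n,\epsilon)$. For every $\theta$, the model (4) belongs to $\mathcal C(\sigma)$ in the supremum norm. If the signs are independent and uniform, then every scheme satisfies*
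$$P\big(\|u_t-\mu\|_\infty^2\ge V_t\text{ for all }0\le t\le n\big)\ge1-\epsilon.\tag{5}$$
*Moreover, every real-valued estimate $\hat\alpha$ based on $n$ calls satisfies $E(\hat\alpha-f(\mu))^2\ge(1-3\epsilon)V_n$.*

**Proof:** We have $\|\mu\|_\infty=1$, and $E\hat X(u)=\mu$ because $E\zeta=0$. Let $j=J(u)$. If $j=n$ there is no noise. Otherwise $\|u-\mu\|_\infty\ge v_j$. Let $\bar\zeta$ be the mean of $k$ independent seeds. The mean of the corresponding replies is exact in layers $t\le j$. In a layer $t>j$, by Cauchy–Schwarz and (3), its error in each coordinate is at most
$$v_t\sqrt{t-j}\,|\bar\zeta|\le\sigma v_j|\bar\zeta|\le\sigma\|u-\mu\|_\infty|\bar\zeta|.$$
Since $E|\bar\zeta|^2=1/k$, condition (1) follows.

To prove (5), consider an auxiliary run of the scheme in which call $s$ is answered by (4) with
$$j=\min\{J(u_{s-1}),\,s-1\}.$$
It uses the same $R$, signs and seeds $\zeta_1,\dots,\zeta_n$ as the true run. Let $O$ be the event that these seeds are mutually orthogonal. Then $P(O^c)\le\binom n2/K\le\epsilon/2$.

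Condition on $R$ and on seeds for which $O$ holds. Fix $t\le n$ and let $a=(\zeta_1,\dots,\zeta_t)$. We claim that the first $t$ auxiliary replies do not depend on the $M$ signs $\theta(a,\cdot)$.

Suppose this holds for the replies before call $s\le t$. Then $u_{s-1}$ does not depend on these signs. Neither does $j$, which is determined by $u_{s-1}$ and the layers below $s-1$. Since $j+1\le s\le t$, the reply in coordinate $(a,c)$ is
$$\mu(a,c)\big(1-\langle\zeta_s,\ \zeta_{j+1}+\dots+\zeta_t\rangle\big)=0.$$
Given $j$, every other coordinate of the reply involves only its own sign. The claim follows by induction.

The auxiliary query $u_t$ therefore resolves layer $t$ with conditional probability at most $2^{-M}$. The conditional probability that this happens for some $t\le n$ is at most $(n+1)2^{-M}\le\epsilon/2$. If it happens for no $t$, then $J(u_t)\le t$ throughout, so the auxiliary and true runs coincide. In that case $\|u_t-\mu\|_\infty\ge v_t$ for all $t\le n$, which proves (5).

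Finally, $f(\mu)$ is $v_n$ times the product of the signs in layer $n$. By the claim with $t=n$, conditionally on $O$ it is uniform on $\{-v_n,v_n\}$ and independent of the auxiliary estimate. That estimate therefore has conditional mean squared error at least $V_n$. We may assume $|\hat\alpha|\le v_n$, so that squared errors are at most $4V_n$. The true mean squared error is then at least $(1-\epsilon/2)V_n-4V_n\epsilon/2\ge(1-3\epsilon)V_n$. ■

**Remark 1** The proposition still holds if each call also reveals its seed and the uncontrolled output $X=\hat X(0)$. The proof conditions on the seeds, and $J(0)=0$, so $X$ also vanishes in the hidden coordinates.

## 3 The Minimax Error

For a given norm on $\mathbb R^d$, let
$$r_n=\inf_{\text{schemes}}\ \sup_{\mathcal C(\sigma)}E\|\hat\mu_n-\mu\|^2,$$
where the scheme may depend on $n$ and $\sigma$.

**Theorem 2** *Let $\sigma>0$ and $n\ge1$.*

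*(a) For every $d\ge1$ and every norm, $w^n\le r_n\le V_n$.*

*(b) In the Euclidean norm, $r_n=w^n$ for every $d\ge1$.*

*(c) In the supremum norm, $r_n\ge(1-\epsilon)V_n$ whenever $\epsilon\in(0,1)$ and $d\ge d_0(n,\epsilon)$. Hence $r_n\to V_n$ as $d\to\infty$.*

**Proof:** The upper bounds are those of [6] recalled in Section 1. Part (c) follows from (5) on taking $u_n=\hat\mu_n$.

It remains to show that $r_n\ge w^n$ in every norm. Let $B$ be Bernoulli with mean $1-w$, and put
$$\hat X(u)=u+\frac B{1-w}(\mu-u).\tag{6}$$
Then $\hat X(u)-\mu$ is $u-\mu$ multiplied by a scalar with mean $0$ and variance $w/(1-w)=\sigma^2$. Thus (1) holds with equality.

Let $\mu$ be uniform on $\{x,-x\}$, where $\|x\|=1$. With probability $w^n$, all $n$ calls have $B=0$ and return their own queries. On this event $\hat\mu_n$ is independent of $\mu$. By the triangle inequality, $\frac12(\|y-x\|^2+\|y+x\|^2)\ge1$ for every $y$, and the bound follows. ■

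When $m^*$ divides $n$, we have $V_n=(\sigma^2/m^*)^{n/m^*}$. The bounds of [6, Theorem 2] with batch size $m^*$ then cannot be improved by any constant factor uniformly over norms, by any scheme. Proposition 1 shows that this is true for the scalar $f(\mu)$ as well as for the vector $\mu$.

The model (4) is nonlinear in $u$, and the next result shows why. Call a model *affine* if $\hat X(u)=\mu+A(u-\mu)$ for a random matrix $A$ with mean $0$. The absorbing Markov chain example in [6, Section 2] is affine, and so is (6).

**Theorem 3** *Let an affine model satisfy (1) with $k=1$ in some norm on $\mathbb R^d$. Then smoothing, started at any $y_0$, satisfies*
$$E\|y_n-\mu\|^2\le d\,w^n\|y_0-\mu\|^2.$$
*Consequently, in every norm, the minimax error over the affine models in $\mathcal C(\sigma)$ lies between $w^n$ and $d\,w^n$.*

**Proof:** By John's theorem [7], there is an inner-product norm $\|\cdot\|_0$ with $\|x\|\le\|x\|_0\le\sqrt d\,\|x\|$ for all $x$. Put $z=y_0-\mu$. Step $t$ multiplies the error by $wI+(1-w)A_t$, so
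$$y_n-\mu=\sum_{S\subseteq\{1,\dots,n\}}w^{n-|S|}(1-w)^{|S|}A_Sz,$$
where $A_S$ is the product of the $A_t$, $t\in S$, with later factors on the left. Repeated conditioning gives $E\|A_Sz\|^2\le\sigma^{2|S|}\|z\|^2$.

If $S\ne S'$, the inner product of $A_Sz$ and $A_{S'}z$ is linear in some $A_t$, and so has mean $0$. Therefore
$$E\|y_n-\mu\|_0^2\le d\,\|z\|^2\sum_Sw^{2(n-|S|)}\big((1-w)^2\sigma^2\big)^{|S|}=d\,w^n\|z\|^2.$$
The lower bound comes from (6). ■

Remark 1 of [6] suggests that smoothing may need several replications per step in a non-Euclidean norm. For affine models in finite dimension, one replication is enough and the exponent is unchanged.

## 4 Exponential Rates for a Fixed Model

Theorem 2 leaves two possibilities open. The dimension in part (c) grows with $n$, so a scheme might eventually do better in any fixed dimension, as happens in Theorem 3. Also, part (b) rests on an event of probability $w^n$, so typical errors might be much smaller. The following theorem rules out any appreciable gain of either kind in high dimension.

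Define the exponent achieved along a run by
$$\Lambda=\limsup_{t\to\infty}\ -\frac1t\ln\|\hat\mu_t-\mu\|^2.$$

**Theorem 4** *Let $\epsilon>0$.*

*(a) Take either the Euclidean norm with $\gamma=\gamma_2$, or the supremum norm with $\gamma=\gamma_\infty$. For every $\sigma>0$ and all sufficiently large $d$, each scheme has a model in $\mathcal C(\sigma)$ on which $\Lambda\le\gamma(\sigma)+\epsilon$ almost surely.*

*(b) There are $d$ and $\bar\sigma$, depending only on $\epsilon$, with the following property in the supremum norm on $\mathbb R^d$. For every $\sigma\ge\bar\sigma$, each scheme has a model in $\mathcal C(\sigma)$ on which $\Lambda\le(1+\epsilon)/(e\sigma^2)$ almost surely.*

On such a model, the error is not $O_p(e^{-\lambda t/2})$ for any $\lambda$ above the stated bound. The theorem therefore also applies to rates of convergence as defined in [6].

We need two lemmas. Call a finite family of models *$(L,v,\delta)$-hard* if, when the model is drawn uniformly from the family, every scheme satisfies
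$$P\Big(\min_{0\le t\le L}\|u_t-\mu\|<v\Big)\le\delta.$$

**Lemma 5** *In either case of Theorem 4(a), let $\sigma>0$, $L\ge1$ and $\delta\in(0,1)$. For all sufficiently large $d$, the class $\mathcal C(\sigma)$ contains an $(L,\frac12e^{-\gamma(\sigma)L/2},\delta)$-hard family.*

**Proof:** For the supremum norm, use (5) and (2).

For the Euclidean norm, let $\mu$ be uniform on $\{\pm d^{-1/2}\}^d$, and apply (6) in each coordinate with independent Bernoulli variables. Then (1) holds with equality. Let $H$ be the set of coordinates in which $B=0$ on all $L$ calls. Given $R$ and the Bernoulli variables, the queries $u_0,\dots,u_L$ do not depend on the restriction $\mu_H$ of $\mu$ to $H$.

Let $x_t$ be the unit vector along the restriction of $u_t$ to $H$, or $0$ if that restriction vanishes. Projecting $\mu_H$ onto the span of $x_t$ gives
$$|u_t-\mu|^2\ge\frac{|H|}d-\langle x_t,\mu_H\rangle^2.$$
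Independence gives $E\langle x_t,\mu_H\rangle^2\le1/d$. Since $|H|/d\to w^L=e^{-\gamma_2L}$ in probability as $d\to\infty$, the lemma follows from Markov's inequality and a union bound over $t\le L$. ■

The second lemma places independent copies of a hard family at successively finer scales in the same space.

**Lemma 6** *Fix a norm on $\mathbb R^d$, an integer $L\ge4$, and $v,q\in(0,1]$. Suppose that $\mathcal C(\sigma_0)$ contains an $(L,v,L^{-3})$-hard family. Put*
$$\sigma_1=\frac{L\sigma_0+2}{L-1},\qquad\beta=\Big(1+\frac8{\sqrt L}\Big)\frac2L\ln\frac{L^3}v.$$
*Then there is a prior distribution on $\mathcal C\big((\sigma_1+\sqrt{1-q})/\sqrt q\big)$ under which every scheme has $\Lambda\le q\beta$ almost surely.*

**Proof:** *Step 1: the model.* Put $p=L^{-4}$ and $\rho=vL^{-3}$. Draw $\Theta_0,\Theta_1,\dots$ independently from the hard family. Let $b_k$ be the mean of model $\Theta_k$ and let $W_k$ be its random function. Since the family is finite, we may generate all its members from seeds with a common distribution. Define
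$$\mu=\sum_{k\ge0}\rho^kb_k,\qquad S_k=\sum_{i<k}\rho^ib_i,\qquad T_ku=\rho^{-k}(u-S_k),$$
and
$$\ell(u)=\inf\{k\ge0:\|T_ku-b_k\|\ge v\}.$$
If $\ell(u)=\infty$ then $u=\mu$, and we let the reply be $\mu$. Otherwise write $\ell=\ell(u)$, take an independent nonnegative integer $G$ with $P(G\ge i)=p^i$, and let
$$\hat X(u)=S_\ell+\rho^\ell W_\ell(T_\ell u)+\sum_{i\ge1}\frac{1(G\ge i)}{p^i}\,\rho^{\ell+i}b_{\ell+i}.\tag{7}$$
For fixed $(\Theta_k)$, this has mean $\mu$.

Let $D=\|T_\ell u-b_\ell\|\ge v$. Since $\rho/(1-\rho)\le v/L$,
$$\|u-\mu\|\ge\rho^\ell D(1-1/L)\ge\rho^\ell v/2.\tag{8}$$
The scalar $p^{-i}1(G\ge i)$ has variance at most $p^{-i}$, and $\rho/\sqrt p=v/L$. By Minkowski's inequality, the mean of $k$ replies has root mean squared error at most
$$\frac{\rho^\ell}{\sqrt k}\Big(\sigma_0D+\sum_{i\ge1}(v/L)^i\Big)\le\frac{\rho^\ell D}{\sqrt k}\Big(\sigma_0+\frac2L\Big)\le\frac{\sigma_1}{\sqrt k}\|u-\mu\|.$$
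Thus (1) holds with constant $\sigma_1$.

*Step 2: unused scales remain independent.* Consider any scheme for (7). Let $G_t$ be the value of $G$ on call $t$, and set
$$F_0=0,\qquad F_{t+1}=\max\{F_t,\ \ell(u_t)+G_{t+1}+1\}.$$
Let $\mathcal G_t$ be generated by $R$, the seeds and values of $G$ on the first $t$ calls, $F_t$, and $\Theta_0,\dots,\Theta_{F_t-1}$. By induction on $t$, neither the event $\{F_t=k\}$ nor the first $t$ replies on that event involve any $\Theta_i$ with $i\ge k$. Hence $(\mathcal G_t)$ is a filtration and, given $\mathcal G_t$, the models $\Theta_{F_t},\Theta_{F_t+1},\dots$ are independent uniform draws.

Hardness, applied to $u_0$, gives $P(\|x-b_k\|<v)\le1/2$ for every fixed $x$. The map $T_k$ involves only models with index below $k$. Successive conditioning therefore shows that, for every $\mathcal G_t$-measurable point $y$,
$$P\big(\ell(y)\ge F_t+i\mid\mathcal G_t\big)\le2^{-i},\qquad i\ge0.\tag{9}$$
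In particular, the induction also shows that each $F_t$ is finite almost surely.

Now
$$0\le F_{t+1}-F_t\le(\ell(u_t)-F_t)^++G_{t+1}+1.$$
Each of the first two terms on the right has conditional second moment at most $\sum_{i\ge1}(2i-1)2^{-i}=3$. Since $2\sqrt3+1<5$, Minkowski's inequality gives
$$E\big((F_{t+L}-F_t)^2\mid\mathcal G_t\big)\le25L^2.\tag{10}$$

*Step 3: each scale takes about $L$ calls.* Condition on $\mathcal G_t$ and let $k=F_t$. Consider an auxiliary continuation for $L$ calls, in which (7) is used with $G=0$ and with $\ell$ replaced by $\min\{\ell(u),k\}$.

This continuation can be simulated by a scheme for the single unknown model $\Theta_k$. That scheme submits $T_ku$ for each query $u$. It uses the reply if $\ell(u)\ge k$, and otherwise generates an answer from the known models $\Theta_0,\dots,\Theta_{k-1}$. By hardness, with conditional probability at least $1-L^{-3}$, all $L$ auxiliary queries have $\|T_ku-b_k\|\ge v$, and so have $\ell(u)\le k$.

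The $L$ true values of $G$ are all zero with probability at least $1-Lp=1-L^{-3}$. When both events occur, the true and auxiliary continuations agree, and $F_{t+L}\le F_t+1$. By (10) and Cauchy–Schwarz,
$$E(F_{t+L}-F_t\mid\mathcal G_t)\le1+5L\sqrt{2L^{-3}}\le1+8/\sqrt L.$$
Apply the strong law for martingale differences with bounded second moments along multiples of $L$. Since $F_t$ is nondecreasing, we obtain
$$\limsup_{t\to\infty}\frac{F_t}t\le\frac{1+8/\sqrt L}L\quad\text{almost surely.}\tag{11}$$

*Step 4: thinning.* Let $B$ be an independent Bernoulli variable with mean $q$, and define
$$\tilde X(u)=u+\frac Bq\big(\hat X(u)-u\big).$$
Then
$$\tilde X(u)-\mu=\frac Bq\big(\hat X(u)-\mu\big)+\Big(1-\frac Bq\Big)(u-\mu).$$
Average $k$ independent copies. Conditioning on the Bernoulli variables and using Step 1 bounds the second moment of the first part by $\sigma_1^2\|u-\mu\|^2/(kq)$. The second part has second moment $(1-q)\|u-\mu\|^2/(kq)$. Hence $\tilde X$ satisfies (1) with constant $(\sigma_1+\sqrt{1-q})/\sqrt q$.

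Take any scheme for $\tilde X$ and condition on the whole Bernoulli sequence. Calls with $B=0$ return their own queries. We therefore obtain a scheme for (7) that has made $N_t=B_1+\dots+B_t$ calls by time $t$, and $\hat\mu_t$ is $\mathcal G_{N_t}$-measurable. By (9) and the Borel–Cantelli lemma, $\ell(\hat\mu_t)\le F_{N_t}+\sqrt t$ for all large $t$, almost surely. Since $N_t/t\to q$, inequalities (8) and (11) give
$$\Lambda\le2\ln(1/\rho)\,q\,\frac{1+8/\sqrt L}L=q\beta.$$

Finally, $\|\mu\|\le1/(1-\rho)$. Replacing $\tilde X(u)$ by $(1-\rho)\tilde X(u/(1-\rho))$ brings the mean into the unit ball, and affects neither (1) nor the bound on $\Lambda$. ■

**Proof of Theorem 4:** Apply Lemma 5 with constant $\sigma_0$ and $\delta=L^{-3}$, and then Lemma 6. As $L\to\infty$, we have $\sigma_1\to\sigma_0$ and
$$\beta=\Big(1+\frac8{\sqrt L}\Big)\Big(\gamma(\sigma_0)+\frac{2\ln(2L^3)}L\Big)\to\gamma(\sigma_0).$$

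For (a), choose $\sigma_0<\sigma$ with $\gamma(\sigma_0)<\gamma(\sigma)+\epsilon$. Take $q=1$, and take $L$ so large that $\sigma_1\le\sigma$ and $\beta\le\gamma(\sigma)+\epsilon$.

For (b), choose $\sigma_0$ so that $\bar\sigma=\sigma_0+2$ satisfies $\bar\sigma^2<(1+\epsilon)\sigma_0^2$. Since $\gamma_\infty(\sigma_0)\le1/(e\sigma_0^2)$, we can choose $L$ with $\sigma_1\le\sigma_0+1$ and $\bar\sigma^2\beta\le(1+\epsilon)/e$. These choices fix $d$. For $\sigma\ge\bar\sigma$, take $q=\bar\sigma^2/\sigma^2$. The prior is then supported on $\mathcal C(\sigma)$, and $q\beta\le(1+\epsilon)/(e\sigma^2)$.

In both cases, Fubini's theorem shows that almost every model drawn from the prior has the stated property. ■

## 5 Adaptive Estimators without Tuning

Batch averaging and smoothing both require a bound on $\sigma$, and may diverge if the value used is too small. Kollman et al. [9] recommend watching the early iterations and increasing the averaging when necessary. Automatic searches for unknown constants are also familiar from restart methods in optimization [14]. We show that here the search can be arranged to lose nothing in the almost-sure exponent.

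Take as the *base method* either batch averaging, with $\gamma=\gamma_\infty$, or smoothing, with $\gamma=\gamma_2$. For a guess $g>0$ at the exponent, the base method *tuned to $g$* is the method designed for the constant $\gamma^{-1}(g)$. Start with $y_1=0$ and $g_1=1$. Epoch $k=1,2,\dots$ proceeds as follows.

1. Run the base method, tuned to $g_k$, from $y_k$ with a budget of $k^3$ calls. Call the result $y_k'$.
2. For $y=y_k$ and $y=y_k'$, let $\hat D(y)$ be the distance from $y$ to the mean of $k^2$ fresh replies at $y$.
3. If $\hat D(y_k')^2\le e^{k-g_kk^3}\hat D(y_k)^2$, the epoch *succeeds*. Set $y_{k+1}=y_k'$ and $g_{k+1}=g_ke^{1/k}$.
4. Otherwise the epoch *fails*. Set $y_{k+1}=y_k$ and $g_{k+1}=g_ke^{-1/\sqrt k}$.

During epoch $k$ the reported estimate is $y_k$. The scheme does not use $\sigma$.

**Theorem 7** *Let the model satisfy (1) for some $\sigma>0$. If the base method is smoothing, suppose also that the norm is Euclidean or that the model is affine. Then*
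$$\liminf_{t\to\infty}\ -\frac1t\ln\|\hat\mu_t-\mu\|^2\ge\gamma(\sigma)\quad\text{almost surely.}$$

**Proof:** Write $\gamma=\gamma(\sigma)$. If $g_k\le\gamma$, the base method uses a constant of at least $\sigma$, for which (1) holds. By (2), the Euclidean smoothing bound, or Theorem 3, as appropriate,
$$E\big(\|y_k'-\mu\|^2\mid\text{earlier epochs}\big)\le Ce^{-g_kk^3}\|y_k-\mu\|^2,$$
where $C=\max\{d,\,e+\sigma^{-2}\}$. So when $g_k\le\gamma$, the inequality
$$\|y_k'-\mu\|^2\le\tfrac19e^{k-g_kk^3}\|y_k-\mu\|^2\tag{12}$$
fails with conditional probability at most $9Ce^{-k}$.

By the triangle inequality and (1), for each of the two points in step 2, the bounds
$$\tfrac12\|y-\mu\|\le\hat D(y)\le\tfrac32\|y-\mu\|\tag{13}$$
fail with conditional probability at most $4\sigma^2/k^2$. By the Borel–Cantelli lemma, there is almost surely a $k_0$ beyond which (13) always holds, and (12) holds whenever $g_k\le\gamma$. It follows that for $k\ge k_0$:

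- every epoch with $g_k\le\gamma$ succeeds;
- every successful epoch multiplies the squared error by at most $9e^{k-g_kk^3}$.

Since $\sum1/k=\infty$, the first property implies that $g_j>\gamma$ for infinitely many $j$. After any such $j\ge k_0$, the guess never falls below $\gamma e^{-1/\sqrt j}$. Hence $\liminf_k g_k\ge\gamma$.

Let $\phi_K$ be the number of failures in the first $K$ epochs. The update rule gives
$$\ln g_{K+1}\le1+\ln K-\phi_K/\sqrt K.$$
The left side is bounded below, so $\phi_K=O(\sqrt K\ln K)$. The sum of $k^3$ over the successful epochs $k\le K$ is therefore $(1+o(1))K^4/4$. Failed epochs leave the error unchanged, so the second property gives
$$-\ln\|y_{K+1}-\mu\|^2\ge(\gamma-o(1))K^4/4.$$
At most $(1+o(1))K^4/4$ calls have been made by the end of epoch $K+1$, which completes the proof. ■

## 6 Conclusions

Under condition (1), each of the two exponentially convergent estimators of Henderson and Simon is optimal in the setting for which it was analyzed. Smoothing is exactly minimax in the Euclidean norm. Batch averaging gives the best bound that holds in all norms, and the supremum norm is extremal. Theorems 4 and 7 identify $\gamma_2$ and $\gamma_\infty$ as the best almost-sure exponents that hold in every dimension for these two norms, whether or not $\sigma$ is known. For large $\sigma$, the supremum norm thus requires about $e$ times as many replications in the worst case.

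These lower bounds describe what condition (1) alone can guarantee. They do not apply to methods that use further structure, such as a known transition matrix or evaluations of one replication at many parameter values. The dimensions in our constructions are also very large, and we have not determined the best almost-sure exponent in a given small dimension.

Two further questions remain. One is to find the exponent for the $\ell_p$ norms with $p\ne2,\infty$. The other is to determine how much regularity in $u$ closes the gap between $\gamma_\infty$ and $\gamma_2$. The model (4) is discontinuous, while affine models have no gap, so models with a mean-square Lipschitz constant of order $\sigma$ are a natural intermediate class.
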